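\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Near-Optimal One-at-a-Time Dynamics for Large Fisher Markets\\ via Random Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much work can be saved in computing a linear Fisher market equilibrium by consulting one agent at a time. We give a randomized t\^atonnement in which the most over-demanded item polls one of its own customers. With $n$ buyers and $m$ items, it finds prices within $\eps$ of equilibrium in $\ell_1$ using $\Ot(n+m/\eps)$ individual demand queries, for all budgets and valuations. Block-coordinate proportional response has a guarantee of order $n/\eps^2$, and accelerated price adjustment has one of order $n/\eps$. Once there are $1/\eps$ buyers per item, our dynamics asks an average buyer only polylogarithmically many questions, which is optimal up to logarithmic factors. Symmetric synchronous dynamics need $\Omega(1/\eps)$ full rounds on such markets, even with momentum and line search. For markets with many items, we obtain the same accuracy from $\Ot(m+n/\eps)$ single-item first-price auctions.
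\end{abstract}

\section{Introduction}

A Fisher market equilibrium prices a set of divisible items so that every item sells out when each buyer spends her budget on what she likes best. It underlies competitive equilibrium from equal incomes (Varian 1974) and budget pacing in first-price auctions (Conitzer et al.\ 2022). The markets in such applications are large and often lopsided: many people share a few resources, or a few advertisers share many impressions.

Nan, Gao, and Kroer (2023) proposed solving large markets by dynamics that touch one buyer or one item per step. In their experiments with linear utilities, these dynamics beat full-gradient methods. Their guarantees do not account for this. Per pass over the buyers, their block-coordinate proportional response (\texttt{BCPR}) has the same rate as ordinary proportional response (\texttt{PR}), and the rate of their item-wise method depends on a Hoffman constant. This leaves a basic question. Can a market that consults its agents one at a time reach equilibrium with fundamentally less work than one that consults everybody in every round?

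We show that it can. The cost of accuracy can be charged to the \emph{short} side of the market alone, while an average agent on the long side is consulted only polylogarithmically often.

\paragraph{Summary of contribution.}
Our main result is a dynamics, \emph{random-polling t\^atonnement} (\texttt{RPT}), that reaches price error $\eps$ with $\Ot(n+m/\eps)$ demand queries (Theorem~\ref{thm:buyers} and Corollary~\ref{cor:prices}). The bound involves no condition number, no lower bound on prices and no property of the valuations or budgets. We then derive \emph{random-polling pacing} (\texttt{RPP}), which needs $\Ot(m+n/\eps)$ single-item auctions (Theorem~\ref{thm:items}). Finally, two short lower bounds show that \texttt{RPT} is near-optimal in large markets, and that symmetric synchronous dynamics cannot match it.

Table~\ref{tab} compares the guarantees. Its last column takes $m=1/\eps$ and $n=m^2$. In that case \texttt{RPT} finishes after receiving $\Ot(n)$ item names, although the market has $n^{3/2}$ valuations.

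\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Buyer visits & Example\\
\midrule
\texttt{PR}, \texttt{BCPR} & $n/\eps^2$ & $n^2$\\
Accelerated price adjustment & $n/\eps$ & $n^{3/2}$\\
Accelerated finite-sum methods, comparable prices & $n+\sqrt{nm}/\eps$ & $n^{5/4}$\\
\texttt{RPT} (this paper) & $n+m/\eps$ & $n$\\
\midrule
Lower bound, any method (Proposition~\ref{prop:any}) & $n$ & $n$\\
Lower bound, synchronous rules (Proposition~\ref{prop:sync}) & $n/\eps$ & $n^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Visits needed for $\ell_1$ price error $\eps$. Logarithmic factors are omitted, as are instance-dependent factors in the earlier bounds. A synchronous round counts as $n$ visits. The lower bounds hold in the ranges given in Section~\ref{sec:lower}.}
\label{tab}
\end{table}

\paragraph{Preliminaries and notation.}
There are $n\ge2$ buyers and $m\ge2$ items, each in unit supply. Buyer $i$ has budget $B_i>0$ and values $v_{ij}\ge0$, and $\sum_iB_i=1$. Every buyer values some item, and every item is valued by some buyer. At prices $p>0$, the \emph{regret} of buyer $i$ on item $j$ is
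\[
r_{ij}(p)=\ln\frac{\max_k v_{ik}/p_k}{v_{ij}/p_j}\in[0,\infty].
\]
Items of zero regret are her \emph{best items}. \emph{Bids} are numbers $b_{ij}\ge0$ with $\sum_jb_{ij}=B_i$, and $s_j=\sum_ib_{ij}$ is the \emph{spending} on $j$. We call $(b,p)$ an \emph{$(\eps,\eta)$-equilibrium} if
\[
\|s-p\|_1\le\eps\qquad\text{and}\qquad\sum\nolimits_{i,j}b_{ij}\,r_{ij}(p)\le\eta,
\]
where $0\cdot\infty=0$. A market equilibrium $(b^*,p^*)$ is a $(0,0)$-equilibrium. One exists, and its price vector $p^*>0$ is unique (Eisenberg and Gale 1959). Note that $\|p^*\|_1=1$.

\begin{lemma}\label{lem:stability}
If $(b,p)$ is an $(\eps,\eta)$-equilibrium with $0<\eta\le1$, then $\|p-p^*\|_1\le\eps+3\sqrt\eta$.
\end{lemma}

A \emph{demand query} shows a price vector to one buyer, who names one best item, breaking ties arbitrarily. An \emph{item visit} reads the $n$ values of one item. We count queries and visits, and assume exact arithmetic. Throughout, $\eps,\eta,\omega\in(0,1/2]$, where $\omega$ is a failure probability. The notation $\Ot$ hides factors polylogarithmic in $n,m,1/\eps,1/\eta,1/\omega$, and $H_m=1+\frac12+\dots+\frac1m$. All proofs are in the appendix.

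\section{Related Work}

\texttt{PR} (Zhang 2011) has objective gap $O(\ln(mn)/T)$ after $T$ rounds (Birnbaum, Devanur, and Xiao 2011). By Pinsker's inequality, this gives price error $\eps$ in $\Ot(1/\eps^2)$ rounds. Nan, Gao, and Kroer (2023) prove the corresponding $O(n/k)$ bound for $k$ steps of \texttt{BCPR}. Kolumbus, Levy, and Nisan (2023) prove convergence under adversarial schedules, without a rate. Gao and Kroer (2020) obtain linear rates governed by Hoffman constants.

Among synchronous methods, the closest result is the accelerated price adjustment of Chen, Jiang, and So (2025). It reaches gap $\eps^2$, and hence price error $O(\eps)$, in $\Ot(1/\eps)$ rounds, with constants that depend on a lower bound on prices. Methods that learn from sampled agents, such as that of Gao, Kroer, and Peysakhovich (2021), have the statistical $1/\eps^2$ dependence. When all prices are of order $1/m$, the optimal rate for general finite sums with proximal oracles (Woodworth and Srebro 2016) evaluates to $\Ot(n+\sqrt{nm}/\eps)$.

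Our dynamics belongs to the auction family (Bertsekas 1988; Garg and Kapoor 2006). The usual auction finds an approximate matching with $O(n/\eps)$ demand queries (Nisan 2019). Bei, Garg, and Hoefer (2019) reach high precision with polynomially many aggregate demand queries, each of which involves every buyer. To our knowledge, no earlier bound on individual demand queries multiplies $1/\eps$ by the number of items alone.

Centralized flow algorithms reach high precision in time almost linear in the input (Chen et al.\ 2022; see also Jiang et al.\ 2026), and some flow algorithms exploit unbalanced sides (Ahuja et al.\ 1994). These read all the valuations. Our results concern dynamics and queries, and we claim no record for centralized running time.

We borrow several ideas. Running in phases of shrinking error is cost scaling (Bertsekas 1988; Goldberg and Tarjan 1990). Lemma~\ref{lem:excess} adapts the cup-emptying argument of Dietz and Sleator (1987). The harmonic sum in Lemma~\ref{lem:order} parallels the bounds on total augmenting-path length of Gabow and Tarjan (1989) and, for random arrivals, of Chaudhuri et al.\ (2009). Goel, Kapralov, and Khanna (2013) replace scanning by sampling to match regular bipartite graphs. The new ingredients are the rule that freezes a price after a customer leaves, its analysis in Lemma~\ref{lem:poll}, and the accounting that pays for the freezes.

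\section{Random Polling Algorithm for Markets with Many Buyers}\label{sec:rpt}

An auction raises prices in small ticks. Each tick may make any of an item's customers want to leave, and checking all of them at every tick is what costs a factor of $n$. \texttt{RPT} checks a single random customer. The danger is that a price keeps climbing while many unasked customers grow unhappy. To prevent this, a departing customer freezes the price for a time proportional to her gain from leaving.

Set
\begin{gather*}
K=\Big\lceil\log_2\frac{\ln m}{\eta}\Big\rceil,\qquad w=\frac{\eps}{4mK},\qquad N=\Big\lceil n+\frac1w\Big\rceil,\\
L=\Big\lceil10\ln\frac N\omega\Big\rceil,\qquad A=12L^2.
\end{gather*}
Split each budget $B_i$ into $\lceil B_i/w\rceil$ equal \emph{lots}. There are at most $N$ lots, and lot $c$ has size $w_c\le w$. A lot is either \emph{waiting} or \emph{placed} on one item, and $s_j$ is the total size of the lots on $j$.

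For a placed lot, let $r_c$ be its owner's regret on that item at the current prices. Each phase has a unit $\phi$, and we write $\zeta_c=w_cr_c/\phi$ for the gain from moving the lot, measured in that unit.

\begin{algorithm}[h]
$p\gets(1/m,\dots,1/m)$\;
\For{phase $k\gets1,\dots,K$}{
 $\tau\gets2kw$,\quad $\gamma\gets2^{1-k}\ln m$,\quad $\phi\gets\gamma/(12AN)$,\quad $\delta\gets\phi/w$\;
 mark every lot as waiting, and set $f_j\gets0$ for all $j$\;
 \While{some lot is waiting}{
  draw a waiting lot uniformly and place it on a best item of its owner\;
  \While{$\max_j(s_j-p_j)>\tau$}{
   let $j$ maximize $s_j-p_j$\;
   \emph{poll:} draw $c$ uniformly from the lots on $j$, and obtain an integer $g\in[\zeta_c-1,\zeta_c]$\;
   \uIf{$g\ge A$}{\emph{move:} put $c$ on a best item of its owner, and set $f_j\gets f_j+g$\;}
   \uElseIf{$f_j>0$}{\emph{pause:} $f_j\gets f_j-1$\;}
   \Else{\emph{raise:} $p_j\gets p_j+\min\{(e^\delta-1)p_j,\,w\}$, then $p\gets p/\|p\|_1$\;}
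  }
 }
}
\Return the prices $p$ and the bids formed by the placed lots\;
\caption{Random-Polling T\^atonnement (\texttt{RPT})}
\label{alg:rpt}
\end{algorithm}

\paragraph{Polling with demand queries.}
Show the owner of $c$ the current prices, with $p_j$ discounted by the factor $e^{-t\phi/w_c}$, for $t=A,A+1,\dots$, until she names $j$. If she names $j$ at once, then $\zeta_c\le A$, so some valid $g$ is less than $A$. Its value is not needed. Otherwise let $g$ be the last $t$ at which she named another item. Then $g\le\zeta_c\le g+1$, and her first answer is a best item at the true prices. A pause or a raise therefore costs one query, and a move costs at most $g$.

\paragraph{Convergence analysis.}
Fix a phase with starting prices $p^0$. Let $z_j\ge0$ be the logarithm of the total factor by which the raises of this phase have multiplied $p_j$, ignoring normalization. Then
\[
p_j=p_j^0e^{z_j-Z},\qquad Z=\ln\sum\nolimits_jp_j^0e^{z_j}.
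\]
For a lot $c$ of buyer $i$, define
\[
h_c=\max_j\ln\frac{v_{ij}}{p^0_j}-\max_j\ln\frac{v_{ij}}{p_j^0e^{z_j}}\ \ge0 .
\]
This measures how much her best option has worsened during the phase. We track four quantities:
\begin{itemize}
\item $R$ is the sum of $w_cr_c$ over placed lots, that is, the current regret.
\item $U$ is the sum of $w_ch_c$ over waiting lots.
\item $I$ is the sum of $w_ch_c$ over placements so far, each evaluated when it was made.
\item $G$ is the sum of $w_cr_c$ over moves so far, each evaluated just before it was made.
\end{itemize}
Statements about ``all times'' refer to the states between placements and polls.

Lots have different sizes, so excess demand could in principle pile up on one item. Always serving the most over-demanded item prevents this.

\begin{lemma}\label{lem:excess}
At all times, every item has $s_j-p_j\le\tau+wH_m$. Every item that has been raised in the current phase has $s_j-p_j\ge\tau-w$.
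\end{lemma}

Since raised items stay this close to the tolerance $\tau$, the total price increase and the total gain from moves can both be bounded in terms of regret.

\begin{lemma}\label{lem:account}
Suppose that the phase is the first, or that the previous phase ended with regret at most $\gamma$. Then at all times
\[
U+w\|z\|_1\le\gamma+R,\qquad G\le I+(H_m+1)\,w\|z\|_1,\qquad Z\le\ln N .
\]
\end{lemma}

The next two lemmas hold conditionally on any history before the phase. The first uses the random order of placements.

\begin{lemma}\label{lem:order}
With probability at least $1-(N+1)2^{-L/2}$, at all times $I$ is at most $L/2$ times the largest value of $U$ so far.
\end{lemma}

The second is the main step. It shows that one poll per tick keeps the regret of \emph{all} customers under control.

\begin{lemma}\label{lem:poll}
Fix an integer $T\ge1$. With probability at least $1-mTe^{-L}$, at all times until the phase has made $T$ polls,
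\[
R\le3AN\phi+2LG/A .
\]
\end{lemma}

Thus $G$ is bounded in terms of $R$, and $R$ in terms of $G$. We chose $A$ large enough that the two bounds close on each other.

\begin{theorem}\label{thm:buyers}
In every linear Fisher market, with probability at least $1-\omega$, \texttt{RPT} stops after
\[
O(KNL^3)=\Ot(n+m/\eps)
\]
demand queries and returns an $(\eps,\eta)$-equilibrium. Moreover, $s_j\le p_j+\eps/(2m)$ for every item $j$.
\end{theorem}

The bound depends only polylogarithmically on $1/\eta$. We may therefore take $\eta=\eps^2$ and apply Lemma~\ref{lem:stability}.

\begin{corollary}\label{cor:prices}
With probability at least $1-\omega$, $\Ot(n+m/\eps)$ demand queries give prices with $\|p-p^*\|_1\le4\eps$. In particular, if $n\ge2m$, then $\Ot(n)$ queries give price error $O(m/n)$.
\end{corollary}

With equal budgets, the last statement says that the average price is correct to within a constant number of individual budgets.

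\section{Economic Interpretation of Polling Steps}

Each phase of \texttt{RPT} is a trading session that opens at the closing prices of the previous session. Orders arrive in random sequence and stay on a seller's book until they are moved. While some book exceeds its price by more than the tolerance, the seller with the largest excess contacts one customer.
\begin{itemize}
\item If the customer would gain enough by switching, she switches. The threshold acts as a fixed transaction cost, which halves from one session to the next.
\item A departure warns the seller that her book may overstate her true demand. She holds her price for a time proportional to the discount that would have kept the customer.
\item When no such warning is outstanding, she raises her price by one tick.
\end{itemize}
Buyers take prices as given and never report a valuation. The market as a whole only keeps time, chooses the next order or seller, and normalizes the price level.

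This also explains why the error is not the usual sampling error. The polls are not used to estimate spending, which is recorded exactly on the books. They only test whether the books are out of date. Detecting that an $\eps$ fraction of customers want to leave takes about $1/\eps$ samples, whereas estimating a market share to within $\eps$ takes about $1/\eps^2$.

\section{Random Polling Algorithm for Markets with Many Items}\label{sec:rpp}

When $m$ is much larger than $n$, we would like to poll items. Scale the values so that $\sum_jv_{ij}=1$ for each buyer, which does not affect regrets. Given \emph{pacing multipliers} $\beta>0$, a first-price auction for item $j$ has price
\[
q_j(\beta)=\max_i\beta_iv_{ij}.
\]
The obstacle is that an item has no fixed budget, since its price changes with $\beta$. We therefore hold the item prices fixed, exchange the roles of buyers and items, solve the resulting market with \texttt{RPT}, and repeat. A demand query in the exchanged market asks who wins one item under given multipliers, so it is a single first-price auction.

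Let
\[
E=\frac{\eps}{100},\qquad\theta=\frac En,\qquad\tilde B_i=(1-E)B_i+\theta .
\]
The perturbed budgets sum to one and satisfy $\|B-\tilde B\|_1\le2E$.

\begin{algorithm}[h]
$\beta\gets(1,\dots,1)$\;
\Repeat{$\xi\le\eps/2$}{
 $\beta_i\gets\max\{\beta_i,\theta\}$ for all $i$; then $\beta\gets\beta/\|q(\beta)\|_1$ and $q\gets q(\beta)$\;
 form the market in which buyer $j\in[m]$ has budget $q_j$ and value $\tilde B_i\beta_iv_{ij}$ for item $i\in[n]$\;
 run \texttt{RPT} on it with accuracies $\eps'=E/4$ and $\eta'=\min\{\eta/2,E/4\}$; call its prices $\pi_i$ and its bids $q_jx_{ij}$\;
 $\sigma_i\gets\min\{\tilde B_i/\pi_i,2\}$,\quad $\beta'_i\gets\sigma_i\beta_i$,\quad $C\gets\{i:\tilde B_i>2\pi_i\}$\;
 $p\gets q(\beta')$,\quad $S_i\gets\sum_jp_jx_{ij}$\;
 $\xi\gets\sum_{i\notin C}|\tilde B_i-S_i|+\sum_{i\in C}(\tilde B_i+S_i)$,\quad $\beta\gets\beta'$\;
}
set $b_{ij}\gets p_jx_{ij}$ for $i\notin C$, and $b_{ij}\gets0$ for $i\in C$\;
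each buyer $i$ scales her bids down if they exceed $B_i$, and otherwise puts her unspent money on a best item\;
\Return $(b,p)$\;
\caption{Random-Polling Pacing (\texttt{RPP})}
\label{alg:rpp}
\end{algorithm}

\paragraph{Convergence analysis.}
We use the Eisenberg--Gale dual objective
\[
F(\beta)=\sum\nolimits_jq_j(\beta)-\sum\nolimits_i\tilde B_i\ln\beta_i .
\]
Let $\mathcal X=[\theta/2,1]^n$ and $\Lambda=\ln(2/\theta^2)$. The budget imbalance $\xi$ bounds the progress of an iteration from below, and the remaining gap from above.

\begin{lemma}\label{lem:outer}
Consider an iteration in which the normalized $\beta$ lies in $\mathcal X$ and \texttt{RPT} returns an $(\eps',\eta')$-equilibrium. Then:
\begin{enumerate}
\item[(a)] $\|p\|_1\le1+E$ and $\sum_{i\notin C}\sum_jp_jx_{ij}r_{ij}(p)\le2\eta'$;
\item[(b)] $F(\beta)-F(\beta')\ge(\xi-13E)/12$;
\item[(c)] $F(\beta')-\min_{\mathcal X}F\le\Lambda\xi+E$.
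\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:items}
In every linear Fisher market, with probability at least $1-\omega$, \texttt{RPP} stops after $O(\ln^2(n/\eps))$ iterations and $\Ot(m+n/\eps)$ item visits, and returns an $(\eps,\eta)$-equilibrium. Here $\omega$ is divided equally among the calls to \texttt{RPT}.
\end{theorem}

Nan, Gao, and Kroer (2023) measure work by accesses to cells of the valuation matrix. A demand query costs $m$ accesses and an item visit costs $n$. The better of our two algorithms therefore reaches price error $\eps$ with $\Ot(nm+\min\{n,m\}^2/\eps)$ accesses. This is polylogarithmically many passes over the matrix whenever one side of the market is $1/\eps$ times larger than the other.

\section{Lower Bounds}\label{sec:lower}

Both bounds in this section use standard arguments. The first shows that the term $n$ is needed even if only prices are required.

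\begin{proposition}\label{prop:any}
Let $m$ be even, let $d\ge8$ be an integer, and let $n=dm/2$. For every randomized algorithm that consults at most $n/2$ buyers, there is a market with equal budgets on which $\mathbf E\|p-p^*\|_1=\Omega(\sqrt{m/n})$. This holds even if a consulted buyer reveals all her values.
\end{proposition}

Hence Corollary~\ref{cor:prices} is optimal up to logarithmic factors for $m/n\le\eps\le c_0\sqrt{m/n}$, where $c_0>0$ is an absolute constant.

For the second bound, call buyer $i$ and item $j$ \emph{neighbors} if $v_{ij}>0$. In a \emph{symmetric synchronous rule}, every agent holds a state of unlimited size. Buyers with equal budgets start in the same state, and so do all items. In each round, first all buyers and then all items update their states. The new state is a function of three things: the agent's old state, the multiset of pairs (value, state) over its neighbors, and a broadcast signal. All buyers use the same function, and all items use the same function. The signal is common to all agents but may depend arbitrarily on the whole market. The price of an item is a function of its state.

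The signal can carry stepsizes, normalizations and the outcomes of line searches. So, from symmetric starting points, this class includes \texttt{PR} and projected gradient with or without line search, as well as accelerated price adjustment.

\begin{proposition}\label{prop:sync}
Let $\ell\ge4$ be an integer, $n$ a multiple of $2\ell-1$, and $m$ a multiple of $2\ell$. There is a market with equal budgets and values in $\{0,1\}$ on which every symmetric synchronous rule has $\|p-p^*\|_1>1/(4\ell)$ throughout its first $\ell/4$ rounds.
\end{proposition}

For $n,m\ge1/\eps$, such rules thus need $\Omega(1/\eps)$ rounds in the worst case, or $\Omega(n/\eps)$ buyer visits. \texttt{RPT} saves a factor of $\min\{n/m,1/\eps\}$, up to logarithms.

\section{Conclusion and Future Work}

Consulting agents one at a time gives a polynomial saving over synchronous dynamics in lopsided markets. The long side can be handled in polylogarithmically many passes, by a rule that uses only posted prices and standing orders.

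Several questions remain. Our bounds give no such saving when $n$ and $m$ are comparable, and we have not shown that the term $m/\eps$ is necessary when it exceeds $n$. \texttt{RPT} chooses which seller acts, and it would be interesting to know what is possible when agents appear uniformly at random. Finally, we have not optimized the constants or logarithms and have run no experiments, so practical performance is untested.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Ahuja, R.; Orlin, J.; Stein, C.; and Tarjan, R. 1994. Improved algorithms for bipartite network flow. \emph{SIAM J. Comput.} 23.
\item Angluin, D. 1980. Local and global properties in networks of processors. \emph{STOC}.
\item Bei, X.; Garg, J.; and Hoefer, M. 2019. Ascending-price algorithms for unknown markets. \emph{ACM Trans. Algorithms} 15.
\item Bertsekas, D. 1988. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.} 14.
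\item Birnbaum, B.; Devanur, N.; and Xiao, L. 2011. Distributed algorithms via gradient descent for Fisher markets. \emph{EC}.
\item Chaudhuri, K.; Daskalakis, C.; Kleinberg, R.; and Lin, H. 2009. Online bipartite perfect matching with augmentations. \emph{INFOCOM}.
\item Chen, H.; Jiang, C.; and So, A. M.-C. 2025. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759.
\item Chen, L.; Kyng, R.; Liu, Y.; Peng, R.; Probst Gutenberg, M.; and Sachdeva, S. 2022. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}.
\item Conitzer, V.; Kroer, C.; Panigrahi, D.; Schrijvers, O.; Stier-Moses, N.; Sodomka, E.; and Wilkens, C. 2022. Pacing equilibrium in first price auction markets. \emph{Management Sci.} 68.
\item Dietz, P.; and Sleator, D. 1987. Two algorithms for maintaining order in a list. \emph{STOC}.
\item Eisenberg, E.; and Gale, D. 1959. Consensus of subjective probabilities: the pari-mutuel method. \emph{Ann. Math. Statist.} 30.
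\item Gabow, H.; and Tarjan, R. 1989. Faster scaling algorithms for network problems. \emph{SIAM J. Comput.} 18.
\item Gao, Y.; and Kroer, C. 2020. First-order methods for large-scale market equilibrium computation. \emph{NeurIPS}.
\item Gao, Y.; Kroer, C.; and Peysakhovich, A. 2021. Online market equilibrium with application to fair division. \emph{NeurIPS}.
\item Garg, R.; and Kapoor, S. 2006. Auction algorithms for market equilibrium. \emph{Math. Oper. Res.} 31.
\item Goel, A.; Kapralov, M.; and Khanna, S. 2013. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. \emph{SIAM J. Comput.} 42.
\item Goldberg, A.; and Tarjan, R. 1990. Finding minimum-cost circulations by successive approximation. \emph{Math. Oper. Res.} 15.
\item Jiang, S.; Li, L.; Sidford, A.; and Zhang, C. 2026. Two-sparse finite-sum optimization. arXiv:2612.06765.
\item Kolumbus, Y.; Levy, M.; and Nisan, N. 2023. Asynchronous proportional response dynamics: convergence in markets with adversarial scheduling. arXiv:2307.04108.
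\item Nan, T.; Gao, Y.; and Kroer, C. 2023. Fast and interpretable dynamics for Fisher markets via block-coordinate updates. arXiv:2303.00506.
\item Nisan, N. 2019. The demand query model for bipartite matching. arXiv:1906.04213.
\item Varian, H. 1974. Equity, envy, and efficiency. \emph{J. Econ. Theory} 9.
\item Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}.
\item Zhang, L. 2011. Proportional response dynamics in the Fisher market. \emph{Theoret. Comput. Sci.} 412.
\end{list}

\appendix

\section{Random Polling Algorithm for Markets with Many Buyers}

\subsection{Proof of Lemma~\ref{lem:stability}}

Let $y_j=\ln(p_j/p_j^*)$ and $t=\sqrt\eta$, and let $\psi$ truncate a real number to $[-t,t]$. Suppose that $b_{ij}>0$ and $b^*_{ik}>0$. Then
\[
v_{ik}/p_k^*\ge v_{ij}/p_j^*\qquad\text{and}\qquad e^{r_{ij}(p)}v_{ij}/p_j\ge v_{ik}/p_k .
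\]
Multiplying these gives $y_j-y_k\le r_{ij}(p)$. Since $\psi$ is nondecreasing and $1$-Lipschitz, $\psi(y_j)-\psi(y_k)\le r_{ij}(p)$. Multiply by $b_{ij}b^*_{ik}/B_i$ and sum over $i,j,k$ to get $\sum_j(s_j-p_j^*)\psi(y_j)\le\eta$. Hence
\[
\sum\nolimits_j(p_j-p_j^*)\psi(y_j)\le\eta+t\eps .
\]
Every term on the left is nonnegative, and it equals $t|p_j-p_j^*|$ when $|y_j|\ge t$. These items therefore contribute at most $\eta/t+\eps$ to $\|p-p^*\|_1$. Each other item has $|p_j-p_j^*|\le(e^t-1)p_j^*\le2tp_j^*$. The total is at most $\eps+3\sqrt\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:excess}}

Put $e_j=s_j-p_j-\tau$. A poll by item $j$ lowers $e_j$ by some amount in $[0,w]$, and adds the same total amount to the other coordinates of $e$, lowering none of them. This is clear for a move or a pause. For a raise it holds because the prices still sum to one, the other prices fall, and $p_j$ rises by at most $w$. A placement lowers no coordinate.

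So $e_j$ can fall only during a poll by $j$, and such a poll starts with $e_j>0$. This proves the second claim.

For the first claim, let $a_r=w(\frac1r+\dots+\frac1m)$. We show by induction that the average of $e$ over every set $J$ of $r$ items is at most $a_r$, for each $r\in[m]$. The case $r=1$ is the claim.

At the start of the phase, and just before each placement, $e\le0$. Just after a placement, the average over $J$ is therefore at most $w/r\le a_r$.

Now consider a poll by $j$. If $j\in J$, the sum over $J$ does not increase. If $j\notin J$, then $r<m$. Since $e_j$ was the largest coordinate, the average over $J$ before the poll was at most the average over $J\cup\{j\}$, and hence at most $a_{r+1}$. After the poll it is at most $a_{r+1}+w/r=a_r$. \qed

\subsection{Proof of Lemma~\ref{lem:account}}

Since $e^Z=\sum_jp_j^0e^{z_j}$ and $e^{-Z}=\sum_jp_je^{-z_j}$, Jensen's inequality gives
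\begin{equation}\label{eq:jensen}
\inp{p^0}{z}\le Z\le\inp pz .
\end{equation}

\emph{An upper bound over all lots.} We claim that
\begin{equation}\label{eq:all}
\sum\nolimits_cw_ch_c\le Z+(\tau-2w)\|z\|_1+\gamma .
\end{equation}
In the first phase, $\tau=2w$ and $\gamma=\ln m$, and $h_c\le\max_jz_j\le Z+\ln m$. So \eqref{eq:all} holds.

In a later phase, let $j'(c)$ and $r'_c$ be the item and the regret of lot $c$ at the end of the previous phase, and let $s'$ be the spending at that time. Then $h_c\le r_c'+z_{j'(c)}$. Also $s'_j\le p_j^0+\tau-2w$, because the previous tolerance was $\tau-2w$. Thus the left side of \eqref{eq:all} is at most $\gamma+\inp{p^0}z+(\tau-2w)\|z\|_1$, and \eqref{eq:jensen} proves the claim.

\emph{A lower bound over placed lots.} Let $D$ be the sum of $w_c(h_c+r_c)$ over placed lots. If lot $c$ of buyer $i$ is on item $j$, then
\begin{equation}\label{eq:hr}
h_c+r_c=\max_k\ln\frac{v_{ik}}{p_k^0}-\ln\frac{v_{ij}}{p_j^0}+z_j\ \ge\ z_j .
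\end{equation}
Only raised items have $z_j>0$. By Lemma~\ref{lem:excess} and \eqref{eq:jensen},
\begin{equation}\label{eq:D}
D\ge\inp sz\ge\inp pz+(\tau-w)\|z\|_1\ge Z+(\tau-w)\|z\|_1 .
\end{equation}
Now $U=\sum_cw_ch_c-(D-R)$. So \eqref{eq:all} and \eqref{eq:D} give $U\le\gamma+R-w\|z\|_1$, which is the first inequality.

\emph{The gain from moves.} Initially $D=0$. A placement adds $w_ch_c$ to $D$, and a move subtracts $w_cr_c$. By \eqref{eq:hr}, a raise that increases $z_j$ by $\Delta$ adds $s_j\Delta$. This raise increases $Z$ by $\ln(1-p_j+p_je^\Delta)\ge p_j\Delta$, where $p_j$ is the price before the raise. By Lemma~\ref{lem:excess}, $s_j\Delta$ is therefore at most the increase in $Z$ plus $(\tau+wH_m)\Delta$. Summing over the phase so far,
\[
D\le I-G+Z+(\tau+wH_m)\|z\|_1 .
\]
Comparison with \eqref{eq:D} gives the second inequality.

\emph{The price level.} If no item has been raised, then $Z=0$. Otherwise, each raised item has $p_j\le s_j-w$, by Lemma~\ref{lem:excess} and $\tau\ge2w$. The raised items thus have total price at most $1-w$, and the others have total price at least $w$. The latter total is at most $e^{-Z}$, since those items have $z_j=0$. Hence $Z\le\ln(1/w)\le\ln N$. \qed

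\subsection{Proof of Lemma~\ref{lem:order}}

At the $t$-th placement, let $X_t=w_ch_c/U$, where $c$ is the lot drawn and $U$ is evaluated just before the draw. Set $X_t=0$ if $U=0$ or if that placement never occurs. Then $X_t\in[0,1]$.

If $r$ lots are waiting, the conditional mean of $X_t$ is at most $1/r$. Since $2^x\le1+x$ on $[0,1]$,
\[
\mathbf E\,2^{\sum_tX_t}\le\prod\nolimits_{r=1}^N(1+1/r)=N+1 .
\]
By Markov's inequality, $\sum_tX_t\le L/2$ with the stated probability. At any time, $I$ is at most $\sum_tX_t$ times the largest value of $U$ so far. \qed

\subsection{Proof of Lemma~\ref{lem:poll}}

We first record how $\zeta_c$ can change. A lot arrives at an item with $\zeta_c=0$. While it stays on item $j$, raises of other items cannot increase $\zeta_c$. A raise of $j$ increases $\zeta_c$ by at most $w_c\delta/\phi\le1$.

\emph{The good event.} Fix an item $j$ and an integer $t\le T$, and number the polls by $j$ in this phase $1,2,\dots$. For $t'\le t$, call a lot on $j$ \emph{blocking at $t'$} if, just before poll $t'$,
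\[
\zeta_c>\max\{A,\,t-t'\}.
\]
Let $\alpha_{t'}$ be the fraction of the lots on $j$ that are blocking at $t'$.

If poll $t'$ draws a blocking lot, then poll $t$ is not a raise. Indeed, $g$ is an integer with $g\ge\zeta_c-1$, so $g\ge\max\{A,t-t'\}$ and poll $t'$ is a move. This settles the case $t'=t$. If $t'<t$, the move leaves $f_j\ge t-t'$. Only $t-t'-1$ polls by $j$ come in between, so $f_j\ge1$ at poll $t$.

For each poll $t'\le t$ that occurs, consider the factor
\[
e^{\alpha_{t'}}\cdot\mathbf 1\{\text{the lot drawn is not blocking at }t'\}.
\]
Its conditional mean given the past is $(1-\alpha_{t'})e^{\alpha_{t'}}\le1$. The running product of these factors is a nonnegative supermartingale starting at one. It therefore exceeds $e^L$ with probability at most $e^{-L}$. If poll $t$ is a raise, all the indicators equal one. A union bound over $j$ and $t$ shows that, with probability at least $1-mTe^{-L}$,
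\begin{equation}\label{eq:good}
\sum\nolimits_{t'\le t}\alpha_{t'}\le L\quad\text{whenever poll $t\le T$ by an item $j$ is a raise.}
\end{equation}

\emph{The regret on one item.} Assume \eqref{eq:good}, and fix a time at which the phase has made at most $T$ polls. Let $n_j$ be the number of lots now on $j$. Let $M_j$ be the number of arrivals at $j$ so far, by placement or by move. We claim that
\begin{equation}\label{eq:item}
\sum\nolimits_{c\text{ on }j}\zeta_c\le(2A+1)n_j+2LM_j .
\end{equation}
If $j$ has not been raised, the left side is zero. Otherwise, let poll $t$ be its most recent raise. Lots that arrived after that poll have $\zeta_c=0$. Every other lot now on $j$ has $\zeta_c\le\zeta_c^-+1$, where $\zeta_c^-$ is its value just before poll $t$.

Take such a lot with $\zeta_c^->2A$, and an integer $d$ with $0\le d<\zeta_c^-/2$. Its value rose from zero to $\zeta_c^-$ by at most one per poll by $j$. So poll $t-d$ exists, the lot was already on $j$ just before that poll, and its value then was at least
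\[
\zeta_c^--d>\zeta_c^-/2>\max\{A,d\}.
\]
The lot was therefore blocking at $t-d$. There are at least $\zeta_c^-/2$ such integers $d$. Item $j$ has never held more than $M_j$ lots, so this lot contributes at least $\zeta_c^-/(2M_j)$ to the sum in \eqref{eq:good}. Hence the values $\zeta_c^-$ that exceed $2A$ sum to at most $2LM_j$. This proves \eqref{eq:item}.

\emph{The total regret.} Each move adds at least $A\phi$ to $G$. So $\sum_jM_j\le N+G/(A\phi)$, while $\sum_jn_j\le N$. Summing \eqref{eq:item} over $j$ and multiplying by $\phi$ gives
\[
R\le(2A+1+2L)N\phi+2LG/A\le3AN\phi+2LG/A . \qed
\]

\subsection{Proof of Theorem~\ref{thm:buyers}}

Set $T=500NL^3$. Note that $N\ge4mK\ge8$ and $L\ge21$. In particular, $H_m+1\le2+\ln m\le L/2$.

Consider a phase that satisfies the hypothesis of Lemma~\ref{lem:account} and in which the events of Lemmas~\ref{lem:order} and~\ref{lem:poll} hold. Fix any time at which it has made at most $T$ polls. Let $\bar R$ be the largest value of $R$ so far, which is finite.

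\emph{Regret.} By Lemma~\ref{lem:account}, $w\|z\|_1$ and all values of $U$ so far are at most $\gamma+\bar R$. Lemmas~\ref{lem:account} and~\ref{lem:order} then give
\[
G\le L(\gamma+\bar R).
\]
Since $G$ is nondecreasing in time, Lemma~\ref{lem:poll} gives
\[
\bar R\le3AN\phi+\frac{2L^2}{A}(\gamma+\bar R)=\frac\gamma4+\frac{\gamma+\bar R}6 .
\]
Hence $\bar R\le\gamma/2$. Using $\gamma/\phi=144NL^2$, we obtain
\[
G/\phi\le216NL^3\qquad\text{and}\qquad w\|z\|_1/\phi\le216NL^2 .
\]

\emph{Polls.} We count each kind of poll.
\begin{itemize}
\item The values $g$ of the moves sum to at most $G/\phi$. This sum bounds the number of moves and also the number of pauses. Together they number at most $432NL^3$.
\item A raise that adds $(e^\delta-1)p_j$ increases $\|z\|_1$ by $\delta=\phi/w$. There are at most $216NL^2$ of these.
\item Any other raise adds $w$, and so increases $Z$ by $\ln(1+w)\ge1/(2N)$. By Lemma~\ref{lem:account}, there are at most $2N\ln N\le NL$ of these.
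\end{itemize}
The total is less than $T$. So the phase never reaches $T$ polls, and it ends. Its final regret is at most $\gamma/2$, which is the hypothesis of Lemma~\ref{lem:account} for the next phase. It uses at most $N+T+G/\phi=O(NL^3)$ demand queries.

\emph{Failure probability.} By induction, all phases succeed except with probability at most
\[
K(N+1)2^{-L/2}+KmTe^{-L}.
\]
Since $2^{-L/2}\le\omega/N^3$ and $K\le N/8$, the first term is at most $\omega/32$. Since $mK\le N/4$, $L^3\le e^{L/2}$ and $e^{-L/2}\le\omega/N^5$, the second is at most $125\omega/N^3\le\omega/4$.

\emph{Output.} After phase $K$, every lot is placed and the regret is at most $2^{-K}\ln m\le\eta$. Also $s_j-p_j\le2Kw=\eps/(2m)$ for every $j$. Both $s$ and $p$ sum to one, so $\|s-p\|_1=2\sum_j(s_j-p_j)^+\le\eps$. \qed

\section{Random Polling Algorithm for Markets with Many Items}

\subsection{Proof of Lemma~\ref{lem:outer}}

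The budgets $q_j$ of the exchanged market are positive and sum to one, and $\sum_ix_{ij}=1$ for each $j$. Let $\lambda_i=\sum_jq_jx_{ij}$ be the spending in that market. Its regrets are
\[
\rho_{ij}=\ln\frac{\max_k\tilde B_k\beta_kv_{kj}/\pi_k}{\tilde B_i\beta_iv_{ij}/\pi_i}.
\]
By assumption, $\|\lambda-\pi\|_1\le\eps'$ and $\sum_{i,j}q_jx_{ij}\rho_{ij}\le\eta'$. Also $\|\pi\|_1=1$.

Since $\sigma\le2$, we have $p_j\le2q_j$. We have $\beta_k'\le\tilde B_k\beta_k/\pi_k$ for every $k$, with equality outside $C$. Therefore
\begin{equation}\label{eq:near}
p_je^{-\rho_{ij}}\le\beta_i'v_{ij}\le\sigma_iq_j\qquad\text{for }i\notin C\text{ and }x_{ij}>0 .
\end{equation}

\emph{Part (a).} By the definition of $p$, $\max_kv_{ik}/p_k\le1/\beta_i'$. Together with \eqref{eq:near}, this gives $r_{ij}(p)\le\rho_{ij}$ for $i\notin C$ and $x_{ij}>0$. The regret bound follows from $p_j\le2q_j$.

Next, whenever $x_{ij}>0$,
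\[
p_j\le\sigma_iq_j+2q_j\rho_{ij}.
\]
For $i\notin C$, this follows from \eqref{eq:near} and $1-e^{-\rho}\le\rho$. For $i\in C$, it holds because $\sigma_i=2$. Multiplying by $x_{ij}$ and summing over $j$,
\begin{equation}\label{eq:S}
S_i\le\min\{\tilde B_i,2\pi_i\}+E_i,\qquad E_i:=2|\lambda_i-\pi_i|+2\sum\nolimits_jq_jx_{ij}\rho_{ij}.
\end{equation}
Here $\sum_iE_i\le2\eps'+2\eta'\le E$. So $\|p\|_1=\sum_iS_i\le1+E$.

\emph{Part (b).} Let $Y=1-\sum_iS_i$ and $\tilde B(C)=\sum_{i\in C}\tilde B_i$. By \eqref{eq:S},
\[
0\le\sum\nolimits_{i\in C}(\tilde B_i-2\pi_i)\le Y+E\qquad\text{and}\qquad\|\tilde B-S\|_1\le Y+2E .
\]
Outside $C$, use $\tilde B_i\ln(\tilde B_i/\pi_i)\ge\tilde B_i-\pi_i$. Since $\tilde B$ and $\pi$ both sum to one,
\begin{align*}
F(\beta)-F(\beta')&=Y+\sum\nolimits_i\tilde B_i\ln\sigma_i\\
&\ge Y+\sum\nolimits_{i\in C}(\pi_i-\tilde B_i)+\tilde B(C)\ln2\\
&=Y-\tfrac12\sum\nolimits_{i\in C}(\tilde B_i-2\pi_i)+(\ln2-\tfrac12)\tilde B(C)\\
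&\ge\tfrac12(Y+E)+\tfrac16\tilde B(C)-E .
\end{align*}
It follows that
\[
\xi\le\|\tilde B-S\|_1+2\tilde B(C)\le(Y+E)+2\tilde B(C)+E\le12\big(F(\beta)-F(\beta')\big)+13E .
\]

\emph{Part (c).} Since $\pi_i\le1$ and $\tilde B_i\ge\theta$, we have $\sigma_i\in[\theta,2]$, and so $\beta_i'\in[\theta^2/2,2]$. Take any $\hat\beta\in\mathcal X$ and put $d_i=\ln(\hat\beta_i/\beta_i')$. Then $|d_i|\le\Lambda$. By \eqref{eq:near},
\begin{align*}
\sum\nolimits_jq_j(\hat\beta)&\ge\sum\nolimits_{i\notin C}\sum\nolimits_jx_{ij}\hat\beta_iv_{ij}
\ge\sum\nolimits_{i\notin C}\sum\nolimits_jx_{ij}p_j(1+d_i-\rho_{ij})\\
&\ge\sum\nolimits_{i\notin C}S_i(1+d_i)-2\eta' .
\end{align*}
As $\Lambda\ge1$ and $2\eta'\le E$, we conclude that
\[
F(\beta')-F(\hat\beta)\le\sum\nolimits_{i\notin C}(\tilde B_i-S_i)d_i+\sum\nolimits_{i\in C}(S_i+\tilde B_id_i)+2\eta'\le\Lambda\xi+E . \qed
\]

\subsection{Proof of Theorem~\ref{thm:items}}

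Assume for now that every call to \texttt{RPT} succeeds. Let $\beta^t$ be the normalized multipliers in iteration $t$.

\emph{The iterates stay in $\mathcal X$.} Always $\beta_i^t=\sum_j\beta_i^tv_{ij}\le\|q(\beta^t)\|_1=1$. In the first iteration the normalization divides by at most $n$, so $\beta_i^1\ge1/n\ge\theta$. In later iterations, lifting the multipliers to $\theta$ increases $\|q\|_1$ by at most $\theta\sum_{i,j}v_{ij}=E$. By Lemma~\ref{lem:outer}(a), the normalization then divides by at most $1+2E\le2$. So $\beta^t\in\mathcal X$ by induction.

\emph{Number of iterations.} Lifting the multipliers increases $F$ by at most $E$. Normalizing minimizes $F$ along a ray, so it does not increase $F$. Let $\Gamma_t=F(\beta^t)-\min_{\mathcal X}F\ge0$. Since $F\ge0$ on $\mathcal X$, we have $\Gamma_1\le1+\Lambda$.

If iteration $t$ is not the last, then $\xi>\eps/2=50E$. Parts (b) and (c) of Lemma~\ref{lem:outer} give
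\[
\Gamma_t-\Gamma_{t+1}\ge\frac{\xi-25E}{12}\ge\frac\xi{24}\qquad\text{and}\qquad\Gamma_{t+1}\le\Lambda\xi+2E\le2\Lambda\xi .
\]
Thus every iteration but the last has $\Gamma_t\ge\eps/48$ and $\Gamma_t\ge(1+\frac1{48\Lambda})\Gamma_{t+1}$. The number of iterations is therefore at most some $J=O(\Lambda\ln(\Lambda/\eps))=O(\ln^2(n/\eps))$.

Give each call failure probability $\omega/J$. By Theorem~\ref{thm:buyers} and a union bound, with probability at least $1-\omega$ all calls succeed, and each uses $\Ot(m+n/\eps)$ item visits. The other steps, including the initial scaling of values and the final choice of best items, take $O(m)$ item visits per iteration.

\emph{Output.} The amounts $p_jx_{ij}$, summed over all buyers, give spending exactly $p$. The last two steps of the algorithm change these amounts by a total of at most
\[
\sum\nolimits_{i\notin C}|B_i-S_i|+\sum\nolimits_{i\in C}(B_i+S_i)\le\xi+\|B-\tilde B\|_1\le\eps .
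\]
Hence $\|s-p\|_1\le\eps$. These steps remove all the old bids of buyers in $C$, and they add money only to best items. By Lemma~\ref{lem:outer}(a), the regret is at most $2\eta'\le\eta$. \qed

\section{Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:any}}

Group the items into $m/2$ pairs, and assign $d$ buyers of budget $1/n$ to each pair. Each buyer values exactly one item of her pair. In each pair, two designated buyers value different items, and the other $d-2$ choose independently and uniformly. Then $np_j^*$ is the number of buyers who value $j$.

Condition on the algorithm's coins and on all the answers it receives. The choices of the unconsulted, undesignated buyers are still independent and uniform. Let $d_k\le d$ be the number of such buyers in pair $k$. Then $\sum_kd_k\ge n/2-m\ge n/4$.

A $\mathrm{Binomial}(d_k,1/2)$ variable has expected distance $\Omega(\sqrt{d_k})$ from any fixed number, and $\sqrt{d_k}\ge d_k/\sqrt d$. The expected price error is therefore
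\[
\Omega\Big(\sum\nolimits_k\frac{d_k}{n\sqrt d}\Big)=\Omega(1/\sqrt d)=\Omega(\sqrt{m/n}).
\]
Some market in the support attains this bound. \qed

\subsection{Proof of Proposition~\ref{prop:sync}}

The proof is an indistinguishability argument in the style of Angluin (1980). Divide the items into $2\ell$ equal \emph{kinds} and the buyers into $2\ell-1$ equal \emph{groups}. Arrange $\ell$ kinds in a cycle and the other $\ell$ in a path. Assign one group to each of the $2\ell-1$ edges. A buyer has value $1$ for the items of the two kinds on her edge, and value $0$ for all other items.

In equilibrium, prices are uniform on the cycle and uniform on the path. On the cycle, each group splits its money evenly, and each kind has total price $1/(2\ell-1)$. On the path, group $k$ lies between kinds $k$ and $k+1$ and spends the fractions $(\ell-k)/\ell$ and $k/\ell$ on them. Each path kind then has total price $(\ell-1)/(\ell(2\ell-1))$. The two totals differ by $1/(\ell(2\ell-1))$.

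By symmetry, all cycle items are always in a common state, and so are all cycle buyers. We claim that after round $t\ge1$, the path groups $t,\dots,\ell-t$ are in the state of the cycle buyers, and the path kinds $t+1,\dots,\ell-t$ are in the state of the cycle items. Initially all buyers share a state, as do all items. The claim follows by induction, because each listed agent has the same old state, the same multiset of neighbors' states and the same signal as its counterpart on the cycle.

So for $t\le\ell/4$, at least $\ell/2$ path kinds have the same prices as the cycle kinds. Match each of them with a distinct cycle kind. By the triangle inequality, each matched pair contributes at least $1/(\ell(2\ell-1))$ to $\|p-p^*\|_1$. The total is at least $1/(2(2\ell-1))>1/(4\ell)$. \qed

\end{document}
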